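# Transferable Rewards without a Warm-Up: Resets and One Slippery Step Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inverse reinforcement learning (IRL) chooses the dynamics in which an expert demonstrates, in order to learn a reward that transfers across a family of dynamics. The existing guarantee for this problem starts only after a warm-up, which can be exponentially long. We show that the warm-up disappears if the learner can reset the expert to a reachable state and make its first action slip. For $d$-dimensional linear rewards, inverse temperature $\eta$, and any family of dynamics, our algorithm learns a reward that is $\varepsilon$-optimal throughout the family from $\tilde O\big(d^2(|\mathcal A|+1/(\eta\varepsilon))\big)$ demonstrations. This bound does not involve the number of dynamics, the number of states, or any eigenvalue or coverage constant. It is polylogarithmic in the horizon and the reward scale, and minimax optimal up to logarithms. The two controls make no new reward direction identifiable. Yet with only one of them, every algorithm needs $e^{\Omega(d)}$ demonstrations in the worst case.

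## 1 Introduction

A reward learned from demonstrations is valuable because it can be optimized again when the dynamics change. For entropy-regularized experts, it is well understood which reward directions a set of dynamics identifies [2, 3, 4]. Identifiability, however, concerns the exact expert policy. It says little about how many demonstrations are needed.

Villin et al. [1] make this number the objective. Their learner repeatedly selects dynamics from a finite family $\mathcal P$ and observes the expert there. After a round-robin warm-up, selection by information gain gives suboptimality $\tilde O(d_\star d_U/n)$ throughout $\mathcal P$ from $n$ demonstrations. Here $d_U\le d$ is the identifiable dimension, and $d_\star\ge d_U/\eta$ grows with the transition noise. Their bound on the warm-up scales with $|\mathcal P|$ and with the inverse of an eigenvalue that can be exponentially small. Their experiments succeed without the warm-up, and they leave open which assumptions would remove it. We therefore ask:

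> *What control over the environment lets a learner obtain a transferable reward from polynomially many demonstrations, for every family of dynamics?*

The obstacle is that the expert almost never takes a clearly bad action. Demonstrations then show that the action is bad, but not how bad. Other dynamics may combine several such actions into a close decision, where the amounts matter.

We overcome this by giving the expert less control. Suppose its action is executed with probability $\alpha$ and otherwise replaced by a random one. All value differences at that step shrink by the factor $\alpha$, so the choice becomes informative again. We call this a *slip*. We pair it with a *reset*, which starts the demonstration at a chosen reachable state and timestep. These controls are abstract versions of friction and initial placement, two of the examples that motivate [1].

**Contributions.**

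1. With resets and one slippery step, $\tilde O\big(d^2(|\mathcal A|+1/(\eta\varepsilon))\big)$ demonstrations suffice for any family, finite or infinite, stochastic or deterministic (Theorem 3.4). The algorithm has a computable stopping rule, tolerates slightly suboptimal experts, and runs in polynomial time on finite families.
2. The reward transfers to all dynamics whose identifiable directions are covered by the family, with constants that do not depend on the expert's policy (Corollary 3.5). The cost stays polynomial if the slip must be constant over the episode (Proposition 3.6).
3. The bound of Theorem 3.4 is minimax optimal up to logarithms (Theorem 4.1).
4. Neither control suffices alone (Theorem 4.2). Without slips, $e^{\Omega(d)}$ demonstrations are needed even for one-hot rewards in a deterministic maze whose doors and starting state the learner chooses.

## 2 Problem formulation

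**Notations.** We write $\|v\|_X=\sqrt{v^\top Xv}$ for positive semidefinite $X$. Logarithms are natural, and $\tilde O$ hides polylogarithmic factors. These factors never depend on $|\mathcal P|$ or $|\mathcal S|$.

**Regularized MDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, with $|\mathcal A|\ge2$, and the horizon is $H$. Dynamics $P=(\nu_1,T)$ consist of an initial distribution and a transition kernel. The family $\mathcal P$ is known and may be infinite. The value of a policy $\pi$ is the expectation of $\sum_h[r(s_h,a_h)-\eta^{-1}\log\pi_h(a_h\mid s_h)]$.

**Structural assumption.** As in [1], rewards are $r_\theta=\langle\theta,\phi\rangle$ for known features with $\|\phi(s,a)\|_2\le B_\phi$. The expert's parameter $\theta^E$ lies in the Euclidean ball $\Theta$ of radius $B_\theta$. We set $W=\eta HB_\phi B_\theta$.

**Positions.** A *position* is a triple $x=(P,h,s)$ such that $s$ is reachable at timestep $h$ under $P$. For a function $f$ of positions, $Tf(x,a)$ is its expectation at the next position, with $f=0$ after timestep $H$. After multiplying values by $\eta$, the optimal policy for $\theta$ is given by

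$$Q_\theta(x,a)=\eta\langle\theta,\phi(x,a)\rangle+TV_\theta(x,a),\qquad V_\theta(x)=\log\sum_a e^{Q_\theta(x,a)},\qquad \pi_\theta=e^{Q_\theta-V_\theta}.\tag{1}$$

Let $\mathbb P_{\theta,x}$ be its trajectory law from $x$. Summing $\log\pi_\theta$ along a trajectory gives a standard identity. For any policy with trajectory law $\mathbb Q$ from $x$,

$$\eta\times(\text{its suboptimality for }\theta)=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_{\theta,x}).\tag{2}$$

Let $\Phi(x,a)=\nabla_\theta Q_\theta(x,a)$, which is $\eta$ times the expected feature sum from $(x,a)$ under $\pi_\theta$. The feature advantage, the score of a trajectory, and the information matrix are

$$A(x,a)=\Phi(x,a)-\nabla_\theta V_\theta(x),\qquad g=\sum_tA(x_t,a_t),\qquad \mathcal H_x=\mathbb E_{\theta,x}[gg^\top].$$

Each $A(x,\cdot)$ has mean zero under $\pi_\theta(\cdot\mid x)$. The identifiable subspace $U_P$ of [1] is the span of the advantages at the positions of $P$. We write $U=\sum_{P\in\mathcal P}U_P$.

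**Setting.** In each round the learner chooses a position $x=(P,h,s)$ with $P\in\mathcal P$, and a number $\alpha\in(0,1]$. The expert starts in $s$ at timestep $h$. Its first action is executed with probability $\alpha$ and otherwise replaced by a uniform action. Rewards and transitions follow the executed action, and later steps follow $P$. The expert knows these rules. The learner observes the states and the chosen actions.

We treat this query as a new position $x^\alpha$. Its features and transitions are the corresponding averages of those at $x$, and $x^1=x$. In particular,

$$Q_\theta(x^\alpha,a)-Q_\theta(x^\alpha,b)=\alpha\,\big(Q_\theta(x,a)-Q_\theta(x,b)\big).\tag{3}$$

The same identity holds for $\Phi$. Thus every query has its information matrix supported on $U$.

We allow imperfect experts. In round $k$ the expert may follow any policy, chosen in view of the past. Let $\xi_k$ be $\eta$ times its suboptimality in that query. We assume $\sum_k\xi_k\le\Xi$ for a known $\Xi$. An optimal expert has $\Xi=0$.

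**Objective.** Let $\mathrm{SubOpt}(\theta,P)$ be the suboptimality of $\pi_\theta$ under $P$ for the true parameter $\theta^E$. Define $\mathrm{SubOpt}(\theta,x)$ in the same way from a position $x$. We call $\theta$ *$\varepsilon$-transferable* if $\sup_{P\in\mathcal P}\mathrm{SubOpt}(\theta,P)\le\varepsilon$. This is the objective of [1].

## 3 Learning transferable rewards without a warm-up

The warm-up in [1] ensures that a quadratic approximation is valid in all dynamics at once. We require its validity only for the next query. Resets and slips guarantee that an informative query with this property exists until the reward transfers.

Fix an accuracy $\varepsilon>0$, a failure probability $\delta\in(0,1)$ and a budget $n$. Choose

$$\begin{gathered}L=2+\log(nH|\mathcal A|),\qquad 0<\kappa\le\frac1{40L^2},\qquad \gamma=\min\{\kappa^2,\eta\varepsilon/2\},\\ \Psi=d\log(e+nHW^2),\qquad \beta=3+15\Psi+2\Xi+64\log(1/\delta).\end{gathered}$$

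The learner maintains an estimate $\theta$ and a matrix $\Lambda$, with the aim of keeping $\|\theta^E-\theta\|_\Lambda^2\le\beta$. Uncertainty along a vector $y$ is measured by $\|y\|_*=\sqrt\beta\,\|y\|_{\Lambda^{-1}}$. Let $a_x$ maximize $Q_\theta(x,\cdot)$, with ties broken in a fixed order. Define the *gap*, *width* and *gain*

$$\begin{gathered}\Delta(x,a)=Q_\theta(x,a_x)-Q_\theta(x,a),\qquad w(x,a)=\|\Phi(x,a_x)-\Phi(x,a)\|_*,\\ \Gamma(x)=\beta\operatorname{tr}(\Lambda^{-1}\mathcal H_x)=\mathbb E_{\theta,x}\sum_t\|A(x_t,a_t)\|_*^2.\end{gathered}$$

A position $x$ is:

- *stable* if $w(x,a)\le\kappa(1+\Delta(x,a))$ for every $a$;
- *settled* if it is stable and $\Gamma(x)\le\gamma$;
- *safe* if it is stable, and every later position reachable from it is stable and has gain at most $\kappa^2$.

Stability asks that large gaps be known only to relative accuracy. All three properties can be computed from $(\theta,\Lambda)$.

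> **Algorithm 1: Active IRL with resets and slips**
>
> 1. Initialize $\theta=0$ and $\Lambda=B_\theta^{-2}I$.
> 2. If every position of every $P\in\mathcal P$ is settled, return $\theta$.
> 3. Choose an unsettled position $x$ with the largest timestep.
> 4. If $x$ is stable, set $\alpha=1$. Otherwise set $\alpha=\kappa/w^\ast$, where $w^\ast$ is the largest width among the actions that violate stability at $x$.
> 5. Observe one demonstration from $x^\alpha$, apply update (4), and go to step 2.

### 3.1 Reward estimation

Let $g$ be the score, at the current $\theta$, of a demonstration from position $y$. Set $\bar g=g\,\mathbf 1\{\|g\|_*\le1\}$. We take an online Newton step [6]:

$$\Lambda^+=\Lambda+\tfrac14\mathcal H_y,\qquad \theta^+=\operatorname*{argmin}_{\vartheta\in\Theta}\big\|\vartheta-\theta-(\Lambda^+)^{-1}\bar g\big\|_{\Lambda^+}.\tag{4}$$

The following two lemmas apply to any position with features bounded by $B_\phi$, including slipped ones. Their proofs are in Appendix A.

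**Lemma 3.1.** Let $x$ be safe, and let $u=\theta^E-\theta$ satisfy $\|u\|_\Lambda^2\le\beta$. Then $\|u\|^2_{\mathcal H_x}\le\Gamma(x)$ and

$$\tfrac14\|u\|_{\mathcal H_x}^2-\tfrac1{2n}\;\le\;\eta\,\mathrm{SubOpt}(\theta,x)\;\le\;\|u\|_{\mathcal H_x}^2+\tfrac1{2n}.$$

*Proof sketch.* Under $\pi_\theta$, the score is a martingale whose expected remaining variance is small from every position. It therefore has exponential tails at a scale that does not grow with $H$. The log-likelihood ratio equals $\langle u,g\rangle$ plus terms uncorrelated with it, and variational inequalities give both bounds. ∎

This lemma takes the place of the pseudo self-concordance used in [1, 5], whose constant is polynomial in $\eta$ and $H$.

**Lemma 3.2.** Initialize as in Algorithm 1 and apply (4) to at most $n$ adaptively chosen queries. Suppose each query is safe when it is made, and let $\Gamma_k$ be its gain at that time. Then $\sum_k\Gamma_k\le5\beta\Psi$. With probability at least $1-\delta$, all iterates satisfy $\|\theta^E-\theta\|_\Lambda^2\le\beta$.

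*Proof sketch.* The first claim is a log-determinant bound. For the second, Lemma 3.1 shows that the expected step toward $\theta^E$ compensates for the growth of $\Lambda$. ∎

### 3.2 Dynamics selection

Lemma 3.2 bounds the total gain. It remains to show that each query is safe and has a substantial gain.

**Lemma 3.3.** Every query of Algorithm 1 is safe and has gain at least $\min\{\gamma,\kappa^2/(4|\mathcal A|)\}$.

*Proof sketch.* All positions after $x$ are settled. If $x$ is unstable, the slip reduces the width of the widest violating action to exactly $\kappa$ and its gap to less than one. This makes the position stable and makes that action likely under $\pi_\theta$. Details are in Appendix B. ∎

**Computational complexity.** One backward pass per dynamics computes all gaps, widths and gains. A round costs $O\big(|\mathcal P|H|\mathcal S||\mathcal A|d(|\mathcal S|+d)+d^3\big)$ arithmetic operations, plus one projection onto a ball. For an infinite family, steps 2 and 3 need a search oracle.

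### 3.3 Transfer guarantees

**Transfer across $\mathcal P$.** The three lemmas give our main result.

**Theorem 3.4.** Let $\mathcal P$ be any family of dynamics, and suppose

$$n\;\ge\;20\,\beta\Psi\left(\frac{|\mathcal A|}{\kappa^2}+\frac1{\eta\varepsilon}\right).\tag{5}$$

Then Algorithm 1 stops after fewer than $n$ demonstrations. With probability at least $1-\delta$, its output is $\varepsilon$-transferable. With $\kappa=1/(40L^2)$, condition (5) holds for some

$$n=\tilde O\left(d\,\big(d+\Xi+\log\tfrac1\delta\big)\Big(|\mathcal A|+\frac1{\eta\varepsilon}\Big)\right).$$

*Proof.* Suppose $k\le n$ rounds have been played. Lemmas 3.2 and 3.3 give

$$k\min\{\eta\varepsilon/2,\ \kappa^2/(4|\mathcal A|)\}\le5\beta\Psi.$$

By (5), $k<n$, so the algorithm stops. At that point every position is settled, hence safe. On the event of Lemma 3.2, Lemma 3.1 gives $\eta\,\mathrm{SubOpt}(\theta,x)\le\gamma+1/(2n)\le\eta\varepsilon$ at every position. Averaging over initial states concludes the proof. ∎

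The dimension enters only through a determinant of matrices supported on $U$, so $d$ may be replaced by $d_U$ (if $U\ne\{0\}$). The resulting rate $d_U^2/(\eta n)$ is the one that [1] obtains for deterministic dynamics after the warm-up. Here it also holds for stochastic dynamics, from $n=\tilde O(d_U^2|\mathcal A|)$ onward.

**Transfer beyond $\mathcal P$.** For any dynamics $P$, let $[u]_P$ be the largest difference in expected total reward $r_u$ between two policies started at the same position of $P$. Let $C(P')$ be the smallest constant with

$$[u]_{P'}\le C(P')\sup_{P\in\mathcal P}[u]_P\qquad\text{for all }u.$$

It is finite exactly when $U_{P'}\subseteq U$ (Appendix B). Unlike the corresponding constant in [1], it depends on neither $\theta^E$ nor $\eta$.

**Corollary 3.5.** Suppose $\kappa:=\sqrt{30\beta\Psi|\mathcal A|/n}\le1/(40L^2)$. Run Algorithm 1 with this $\kappa$ and with $\varepsilon=2\kappa^2/\eta$. With probability at least $1-\delta$, every $P'$ with $U_{P'}\subseteq U$ satisfies

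$$\mathrm{SubOpt}(\theta,P')\le 60\,C(P')^2H^3(1+2W)^2\,\frac{|\mathcal A|\beta\Psi}{\eta n}.$$

**Constant friction.** A physical system may only allow one slip level for the whole episode. This costs a polynomial factor in the term that does not depend on $\varepsilon$.

**Proposition 3.6.** Suppose the learner has resets, but each query applies the same $\alpha$ at every step. For $\Xi=0$, an $\varepsilon$-transferable reward can be learned with probability at least $1-\delta$ from

$$\tilde O\Big(d^2|\mathcal A|H^2(H+W)^2+\frac{d^2}{\eta\varepsilon}\Big)$$

demonstrations.

Both results are proved in Appendix B.

## 4 Lower bounds

In this section the expert is optimal. A learner *succeeds* if, for every $\theta^E\in\Theta$, it returns an $\varepsilon$-transferable reward with probability at least $1/2$. Proofs are in Appendix C.

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Let $H\ge1$, $\min\{d,W\}\ge C\log|\mathcal A|$ and $\varepsilon\le cHB_\phi B_\theta$. Then there are features and a finite family of deterministic dynamics on which every successful learner with resets and slips needs a budget of at least

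$$c\,d^2\Big(|\mathcal A|+\frac1{\eta\varepsilon}\Big).$$

*Proof sketch.* The reward encodes a sign vector. A transferable reward reveals a vector correlated with it, while each demonstration carries little information about any one sign. ∎

**Theorem 4.2.** There is an absolute constant $c>0$ such that the following holds for infinitely many $d$. In each case below, there is a finite family of deterministic dynamics with $|\mathcal A|=2$, $H\le d$ and $B_\phi=B_\theta=1$ on which every successful learner needs a budget of at least $e^{cd}$.

- **(a)** The learner has resets but no slips. The features are one-hot over states, the family consists of all door settings of one maze, $\eta=\Theta(d^2)$, and $\varepsilon=1/(20d)$.
- **(b)** The learner may choose any slip level at every timestep but has no resets. Here $\eta=\Theta(d)$ and $\varepsilon=1/32$.

*Proof sketch.* The expert's behavior is almost independent of the unknown signs, except in an exponentially small fraction of the dynamics. A transferable reward must locate one of the exceptions. ∎

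With both controls, Theorem 3.4 solves these instances from $\tilde O(d^2)$ demonstrations. The identifiable subspace is the same with and without the controls. It therefore does not determine whether a transferable reward can be learned from polynomially many demonstrations.

## 5 Related work

**Choosing dynamics.** The closest work is [1], from which we take the objective, the reward model and the use of information gain. Its observation that unsolvable mazes can be informative suggested reducing the expert's control. Kleine Buening et al. [9] design environments without sample complexity guarantees. Amin et al. [10] identify rewards by choosing tasks when the expert's policy is revealed. Larian et al. [11] study a teacher who knows the reward. Querying the expert at chosen states goes back to Lopes et al. [12].

**Learning from given dynamics.** Schlaginhaufen and Kamgarpour [5] prove fast rates in one environment, after a burn-in that depends on the least eigenvalue of the information matrix. Our identity (6) is a form of their decomposition into action and transition martingales.

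**Logistic models.** Mason et al. [13] observe that, on the arm set $[-1,1]$, shrinking the arm avoids an exponentially long warm-up. This is the one-dimensional, one-step precursor of our slip rule. Faury et al. [14] combine a warm-up with online Newton-type updates. In an MDP the logits are nonlinear in $\theta$ and depend on all later decisions, which is the difficulty that Lemmas 3.1 and 3.3 address. Lower bounds that hide a few informative queries among exponentially many are standard [15, 16]. Theorem 4.2(a) realizes one with tabular rewards, free doors and free resets.

**Noise and resets.** Chan et al. [17] show that a Boltzmann demonstrator can reveal more than a perfectly rational one. DART [18] injects action noise to broaden the states seen in behavioral cloning. Working backward from resets appears in policy search [19] and reverse curricula [20]. We use noise to change the expert's choices, and backward order to keep the estimator's linearization valid.

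## 6 Conclusion

With resets and one slippery step, the minimax number of demonstrations for learning a transferable linear reward is $\tilde\Theta\big(d^2(|\mathcal A|+1/(\eta\varepsilon))\big)$. If either control is removed, it becomes exponential in $d$. The warm-up of [1] thus cannot be removed by a better selection rule alone, but it can be removed by these two controls.

**Limitations and future work.** We assume known dynamics, and an expert who accounts for the slip while keeping the same temperature. How well people satisfy the second assumption is an empirical question, and we report no experiments. Theorem 4.1 uses exponentially large families, so small families may allow a better dependence on $d$. We do not claim that the polynomial factors in Corollary 3.5 and Proposition 3.6 are optimal.

## Appendix A. Proofs of Section 3.1

### A.1 Preliminaries

Fix $\theta$, $\Lambda$ and a position $x$. Write $\mathbb P=\mathbb P_{\theta,x}$, with expectation $\mathbb E$, and $\mathbb P^E=\mathbb P_{\theta^E,x}$. A trajectory is $x_1=x,a_1,x_2,\dots$ and has at most $H$ steps. Define

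$$u=\theta^E-\theta,\qquad Z=\langle u,g\rangle,\qquad v=\mathbb EZ^2=\|u\|^2_{\mathcal H_x},$$

$$D(y)=V_{\theta^E}(y)-V_\theta(y)-\langle u,\nabla V_\theta(y)\rangle.$$

By (1), $\log(\pi_{\theta^E}(a\mid y)/\pi_\theta(a\mid y))=\langle u,A(y,a)\rangle+TD(y,a)-D(y)$. Hence $\ell=\log(d\mathbb P^E/d\mathbb P)$ satisfies

$$\ell=Z+\sum_t\big(TD(x_t,a_t)-D(x_t)\big)=Z-D(x)-N,\tag{6}$$

where $N=\sum_t\big(D(x_{t+1})-TD(x_t,a_t)\big)$.

The sum $N$ has mean zero under every policy. Under $\mathbb P$, the terms of $Z$ and $N$ are distinct increments of one martingale, which reveals actions and next positions alternately. Thus $\mathbb EZ=\mathbb E[ZN]=0$. With (2), this gives

$$D(x)=-\mathbb E\ell=\eta\,\mathrm{SubOpt}(\theta,x)\ge0,\qquad \mathbb E[Z\ell]=v.\tag{7}$$

Let $\mathbb Q$ be the trajectory law of any policy from $x$. Set $K=\mathrm{KL}(\mathbb Q\|\mathbb P)$ and $\xi=\mathrm{KL}(\mathbb Q\|\mathbb P^E)$. Since $\mathbb E_{\mathbb Q}\ell=K-\xi$, identity (6) gives

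$$\mathbb E_{\mathbb Q}Z=D(x)+K-\xi.\tag{8}$$

We also use the Donsker–Varadhan inequality: for every function $Y$ of the trajectory,

$$\mathbb E_{\mathbb Q}Y\le K+\log\mathbb Ee^Y\le K+\mathbb E[e^Y-1].\tag{9}$$

Taking $\mathbb Q=\mathbb P^E$ and $Y=Z$ in (8) and (9) yields

$$D(x)\le\log\mathbb Ee^Z.\tag{10}$$

None of these facts requires $x$ to be safe.

### A.2 Tails of the score

**Lemma A.1.** If $x$ is safe, then $\Gamma(x)\le26L^2\kappa^2\le1/2$ and

$$\mathbb E\big[e^{2\|g\|_*}\mathbf 1\{\|g\|_*>1\}\big]\le\zeta:=\frac1{2nH}.$$

*Proof.* *Step 1 (one position).* Let $y$ be $x$ or a position reachable from it, and write $\pi=\pi_\theta(\cdot\mid y)$. Since $\pi(a)\le e^{-\Delta(y,a)}$, the mean gap under $\pi$ is at most the entropy of $\pi$, hence at most $\log|\mathcal A|$. Stability gives

$$\|A(y,a)\|_*\le w(y,a)+\sum_b\pi(b)w(y,b)\le\kappa\big(L+\Delta(y,a)\big).$$

Call $a$ *rare* if $\Delta=\Delta(y,a)>4L$. If $a$ is not rare, then $\|A(y,a)\|_*\le5L\kappa\le1/(8L)$. If $a$ is rare, then $\|A(y,a)\|_*\le\frac54\kappa\Delta$. Using $\Delta^2e^{-\Delta/2}\le16e^{-2}$ and $5L\kappa\le1/2$, rare actions satisfy

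$$\pi(a)\|A(y,a)\|_*^2\le4\kappa^2e^{-2L},\qquad \pi(a)e^{4L\|A(y,a)\|_*}\le e^{-2L}.$$

At the first step, non-rare actions contribute at most $25L^2\kappa^2$ to $\Gamma(x)$ and rare actions at most $\kappa^2$. Later steps contribute at most $\kappa^2$ by safety. As $L\ge2$, we get $\Gamma(x)\le26L^2\kappa^2$.

*Step 2 (accumulated variance).* Let $\varphi(t)=e^t-1-t$, and define

$$f(y)=\sum_a\pi(a)\,\varphi\big(4L\|A(y,a)\|_*\big),\qquad F=\sum_tf(x_t).$$

Since $\varphi(t)\le t^2$ for $|t|\le1$, Step 1 gives $f(y)\le16L^2\sum_a\pi(a)\|A(y,a)\|_*^2+|\mathcal A|e^{-2L}$. From any such $y$, the expected sum of $f$, including $f(y)$, is therefore at most

$$16L^2\cdot26L^2\kappa^2+H|\mathcal A|e^{-2L}\le0.26+e^{-4}<\tfrac12.$$

We now use Khasminskii's argument [8]. We have $F^j\le j!\sum_{t_1\le\dots\le t_j}f(x_{t_1})\cdots f(x_{t_j})$. Summing over the indices from last to first with the Markov property gives $\mathbb EF^j\le j!\,2^{-j}$. Hence $\mathbb Ee^F\le2$.

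*Step 3 (exponential moment).* For a fixed vector $z$ and a bounded mean-zero vector $X$, Pinelis's inequality [7] states

$$\mathbb E\cosh\|z+X\|_*\le\cosh\|z\|_*\,\big(1+\mathbb E\varphi(\|X\|_*)\big).$$

It follows from Taylor's formula, since for $t\ge0$ the second derivative of $\cosh\|z+tX\|_*$ is at most $\|X\|_*^2e^{t\|X\|_*}\cosh\|z\|_*$. Applying it at each step gives $\mathbb E[\cosh(4L\|g\|_*)e^{-F}]\le1$. By Cauchy–Schwarz,

$$\mathbb Ee^{2L\|g\|_*}\le\big(\mathbb Ee^{4L\|g\|_*-F}\big)^{1/2}\big(\mathbb Ee^F\big)^{1/2}\le2.$$

The expectation in the lemma is thus at most $2e^{2-2L}\le\zeta$. ∎

### A.3 Proof of Lemma 3.1

The assumption on $u$ gives $|Z|\le\|g\|_*$, so $v\le\Gamma(x)$. Let $G=\{\|g\|_*\le1\}$ and $\bar Z=Z\mathbf 1_G=\langle u,\bar g\rangle$.

*Upper bound.* By (10), $\mathbb EZ=0$ and Lemma A.1,

$$D(x)\le\mathbb E\varphi(Z)\le\mathbb E[Z^2\mathbf 1_G]+\mathbb E[e^{|Z|}\mathbf 1_{G^c}]\le v+\zeta.$$

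*Lower bound.* Every position reachable from $x$ is also safe. The upper bound therefore gives $0\le D\le1$ along the whole trajectory. By (6), $|\ell|\le|Z|+H$, and so $|Z\ell|\le He^{2\|g\|_*}$.

For $q>-1$, the tangent to the exponential at $\log(1+q)$ gives

$$e^\ell\ge(1+q)\big(1+\ell-\log(1+q)\big)\ge(1+q)(1+\ell-q).$$

Equivalently, $\varphi(\ell)\ge q\ell-q^2$. Since $\mathbb Ee^\ell=1$, we have $D(x)=\mathbb E\varphi(\ell)$. Taking $q=\bar Z/2$ and using (7),

$$D(x)\ge\tfrac12\mathbb E[Z\ell]-\tfrac12\mathbb E[Z\ell\,\mathbf 1_{G^c}]-\tfrac14v\ge\tfrac14v-\tfrac12H\zeta.$$

Both bounds follow from $D(x)=\eta\,\mathrm{SubOpt}(\theta,x)$ and $H\zeta=1/(2n)$. ∎

### A.4 Proof of Lemma 3.2

Let $\theta_k,\Lambda_k$ be the iterates before round $k$, and let $\mathcal H_k$ be the information matrix of that round's query.

*Step 1 (total gain).* We have $\|A\|_2\le2W/B_\theta$, so $\mathcal H_k\preceq4HW^2\Lambda_1$. Thus $\log\det\Lambda$ increases by at most $\Psi$ over $n$ rounds. Since $\Gamma_k/\beta\le1$ by Lemma A.1,

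$$\frac{\det\Lambda_{k+1}}{\det\Lambda_k}\ge1+\frac{\Gamma_k}{4\beta}\ge e^{\Gamma_k/(5\beta)}.$$

Hence $\sum_k\Gamma_k\le5\beta\Psi$ on every run.

*Step 2 (moments under the expert).* Let $M_k=\|\theta^E-\theta_k\|^2_{\Lambda_k}$. Condition on a past for which $M_k\le\beta$, and let $\mathbb Q$ be the law of the next demonstration. Apply (9) to $Y=2Z\mathbf 1_{G^c}$. By Lemma A.1, this gives $\mathbb E_{\mathbb Q}[Z\mathbf 1_{G^c}]\le(K+\zeta)/2$. Together with (8) and Lemma 3.1,

$$\mathbb E_{\mathbb Q}\bar Z\ge\tfrac14v+\tfrac12K-\xi_k-\tfrac1n.\tag{11}$$

Since $e^Y-1\le2Y$ on $[0,1]$, inequality (9) also gives

$$\mathbb E_{\mathbb Q}\bar Z^2\le K+2v,\qquad \mathbb E_{\mathbb Q}\|\bar g\|_*^2\le K+2\Gamma_k.\tag{12}$$

*Step 3 (one update).* The projection in (4) does not increase the $\Lambda_{k+1}$-distance to $\theta^E$. Expanding the square and using $\Lambda_{k+1}\succeq\Lambda_k$,

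$$M_{k+1}\le M_k+\tfrac14v+X,\qquad X=-2\bar Z+\|\bar g\|_*^2/\beta.$$

We have $|X|\le3$ and $X^2\le8\bar Z^2+2\|\bar g\|_*^2/\beta$. By (11) and (12),

$$\begin{aligned}64\log\mathbb E_{\mathbb Q}e^{X/64}&\le\mathbb E_{\mathbb Q}X+\tfrac1{64}\mathbb E_{\mathbb Q}X^2\\&\le-\frac v2-K+2\xi_k+\frac2n+\frac{K+2v}8+\frac{33(K+2\Gamma_k)}{32\beta}\\&\le-\frac v4+2\xi_k+\frac2n+\frac{3\Gamma_k}\beta.\end{aligned}$$

In the last line the coefficient of $K$ is negative because $\beta\ge3$.

*Step 4 (all rounds).* It follows that

$$\exp\Big(\tfrac1{64}\Big[M_k-\sum_{j<k}\big(2\xi_j+2/n+3\Gamma_j/\beta\big)\Big]\Big)$$

is a nonnegative supermartingale when stopped at termination or at the first $k$ with $M_k>\beta$. It starts at a value of at most $e^{1/64}$. The subtracted sum is at most $2\Xi+2+15\Psi$, so $M_k>\beta$ forces the process above $e^{1/64}/\delta$. By Ville's inequality, this has probability at most $\delta$. ∎

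## Appendix B. Proofs of Sections 3.2 and 3.3

We use three elementary facts.

First, suppose two actions at $x$ have probabilities $p,q$ under $\pi_\theta$, and their vectors $\Phi$ are at $\|\cdot\|_*$-distance $r$. Keeping only their terms in the variance at the first step gives

$$\Gamma(x)\ge\frac{r^2}{1/p+1/q}.\tag{13}$$

Second, $A=\eta\phi+T\nabla V_\theta-\nabla V_\theta$ telescopes in expectation. If a policy $\pi$ has expected feature sum $\phi^\pi(x)$ from $x$, then

$$\eta\,\phi^\pi(x)-\nabla V_\theta(x)=\mathbb E^\pi_x\sum_tA(x_t,a_t).\tag{14}$$

So $u\perp U_P$ implies $[u]_P=0$. The converse holds because each advantage is $\eta$ times a difference of expected feature sums. The seminorm $[\cdot]_P$ thus has kernel $U_P^\perp$, and $C(P')<\infty$ exactly when $U_{P'}\subseteq U$.

Third, for $\theta\in\Theta$ we have $|Q_\theta-Q_0|\le W$, and $Q_0(x,\cdot)$ is constant. All gaps are therefore at most $2W$.

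**Proof of Lemma 3.3.** Every later position reachable from $x^\alpha$ is a position of $P$ with a larger timestep than $x$. It is settled by the choice of $x$. If $x$ is stable, it is therefore safe, and $\Gamma(x)>\gamma$ because it is unsettled.

Otherwise, let $a^\ast$ be a violating action of width $w^\ast$. Then $w^\ast>\kappa$, so $\alpha<1$. By (3), the slip multiplies all gaps and widths at $x$ by $\alpha$. Violating actions now have width at most $\alpha w^\ast=\kappa$. The other actions have width at most $\alpha\kappa(1+\Delta(x,a))\le\kappa(1+\alpha\Delta(x,a))$. Hence $x^\alpha$ is stable, and so it is safe.

At $x^\alpha$, the action $a^\ast$ has width $\kappa$ and gap $\alpha\Delta(x,a^\ast)<\alpha w^\ast/\kappa=1$. Thus $a_x$ has probability at least $1/|\mathcal A|$, and $a^\ast$ has probability at least $1/(e|\mathcal A|)$. By (13), $\Gamma(x^\alpha)\ge\kappa^2/(4|\mathcal A|)$. ∎

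**Proof of Corollary 3.5.** The chosen parameters satisfy (5). At termination all positions are stable. On the event of Lemma 3.2, every position of every $P\in\mathcal P$ then satisfies

$$|\langle u,A(x,a)\rangle|\le\|A(x,a)\|_*\le2\kappa(1+2W).$$

By (14), $\eta[u]_P\le4H\kappa(1+2W)$.

Under $P'$ and $\pi_\theta$, each term of $Z$ has conditional mean zero and conditional range at most $\eta[u]_{P'}$. By (10) and Hoeffding's lemma,

$$\eta\,\mathrm{SubOpt}(\theta,P')\le\tfrac18H\big(\eta[u]_{P'}\big)^2\le2\,C(P')^2H^3\kappa^2(1+2W)^2.$$

Substituting $\kappa$ gives the claim. ∎

**Proof of Proposition 3.6.** Let $P^\alpha$ be $P$ with slip $\alpha$ at every step. It has the same reachable states as $P$. We change Algorithm 1 only when the chosen position $x$, belonging to $P$, is unstable.

Let $\Phi_0$ denote $\Phi$ under $P$ at $\theta=0$, where the optimal policy is uniform. Let $\omega$ be the maximum of $\|\Phi_0(y,a)-\Phi_0(y,b)\|_*$ over actions and positions $y$ of $P$, attained at $y^\ast$. We query $y^\ast$ under $P^\alpha$, with

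$$\alpha=\min\Big\{\frac1{4H+2W},\ \frac\kappa{2\omega\sqrt H}\Big\}.$$

*Step 1 (comparison with the uniform policy).* Fix any $\alpha'\in(0,1]$. The uniform policy has the same expected features in $P^{\alpha'}$ as in $P$. Its advantages there have norm at most $\alpha'\omega$. By (14) at $\theta=0$, every policy in $P^{\alpha'}$ has $\eta\phi^\pi$ within distance $H\alpha'\omega$ of that of the uniform policy. Writing $\Phi^{\alpha'}$ for $\Phi$ at the current $\theta$ in $P^{\alpha'}$, we obtain

$$\Phi^{\alpha'}(y,a)-\Phi^{\alpha'}(y,b)=\alpha'\big(\Phi_0(y,a)-\Phi_0(y,b)+e_{y,a,b}\big),\qquad\|e_{y,a,b}\|_*\le2H\alpha'\omega.\tag{15}$$

Taking $\alpha'=1$, the instability of $x$ gives $\kappa<3H\omega$.

*Step 2 (safety and gain).* Take $\alpha'=\alpha$ in (15). All widths in $P^\alpha$ are at most $\frac32\alpha\omega\le\kappa/\sqrt H$. Every position of $P^\alpha$ is thus stable with gain at most $\kappa^2$, so the query is safe.

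Gaps in $P^\alpha$ are at most $2\alpha W\le1$, so every action has probability at least $1/(e|\mathcal A|)$. At $y^\ast$, two of the vectors $\Phi^\alpha$ are at distance at least $\alpha\omega/2$. By (13), the gain is at least

$$\frac{\alpha^2\omega^2}{8e|\mathcal A|}\ge\frac{\kappa^2}{72e|\mathcal A|H^2(4H+2W)^2}.$$

The proof of Theorem 3.4 now applies with this quantity in place of $\kappa^2/(4|\mathcal A|)$. ∎

## Appendix C. Proofs of Section 4

### C.1 Supporting lemmas

Except in the proof of Theorem 4.2(a), $\sigma$ is uniform on $\{\pm1\}^m$ with $m=d-1$. For $z\in\{\pm1\}^m$, put $\chi(z)=\langle\sigma,z\rangle/m$. Call $z$ *revealing* if $\chi(z)>1/4$. By Hoeffding's inequality, a fixed $z$ is revealing with probability at most $e^{-m/32}$.

**Lemma C.1.** Suppose an event has probability at most $e^{-b}$ under the expert, and $\eta\varepsilon<b/2-\log2$. Then it has probability less than $1/2$ under every $\varepsilon$-optimal policy.

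*Proof.* If the policy gives it probability $p$, then (2) and data processing give $\eta\varepsilon\ge pb-\log2$. ∎

**Lemma C.2.** Let $m>180$. Suppose that flipping one coordinate of $\sigma$ changes the law of a transcript $Y$ by at most $1/128$ in KL divergence. Then a list of at most $e^{m/64}$ sign vectors computed from $Y$ contains a revealing vector with probability less than $1/2$.

*Proof.* Independence of the coordinates and convexity of KL give $I(\sigma;Y)\le\sum_iI(\sigma_i;Y\mid\sigma_{-i})\le m/256$. If $Y$ were independent of $\sigma$, the event would have probability at most $e^{-m/64}$. By data processing, its true probability $p$ satisfies $pm/64-\log2\le m/256$. Hence $p<1/2$. ∎

**Lemma C.3.** Suppose each query has a label, and each fixed label is revealing with probability at most $q$ over $\sigma$. Suppose the answer to a query with a non-revealing label is within total variation $\lambda$ of a reference law that depends on the query but not on $\sigma$. Then a label output after $n$ queries is revealing with probability at most $(n+1)q+n\lambda$.

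*Proof.* A run on the reference laws is independent of $\sigma$. It queries or outputs a revealing label with probability at most $(n+1)q$. Couple it with the true run. Before the first revealing query, each round separates the two runs with probability at most $\lambda$. ∎

### C.2 Proof of Theorem 4.1

For each $z\in\{\pm1\}^m$, the dynamics $P_z$ start in a state $s_z$, at which some actions are *special*. A special action has feature $\phi_z=B_\phi(z/\sqrt m,1)/\sqrt2$. It leads to an absorbing state where all actions have feature $\phi_z$. The other actions have feature zero and lead to an absorbing state with zero features.

Only the choice at $s_z$ depends on $\theta$. Under slip $\alpha$, each special action has logit $\alpha t(z)$ relative to the others, where $t(z)=\eta H\langle\theta^E,\phi_z\rangle$. Let $p(z)$ and $\hat p(z)$ be the probabilities of a special action in $P_z$ under the expert and under the learned reward. Let $\hat z$ maximize $\hat p$.

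We prove the two terms separately. The larger one is at least half their sum.

*The term $d^2|\mathcal A|$.* Use one special action and $\theta^E=B_\theta(\sigma/\sqrt m,-1/2)/\sqrt2$. Then $t(z)=\frac W2(\chi(z)-\frac12)$.

Non-revealing $z$ have $p(z)\le e^{-W/8}$. For large $C$, we also have $1-p(\sigma)\le|\mathcal A|e^{-W/4}\le e^{-W/8}$. For small $c$, Lemma C.1 applies with $b=W/8$. An $\varepsilon$-transferable reward therefore has $\hat p(\sigma)>1/2>\hat p(z)$ for all non-revealing $z$, so $\hat z$ is revealing.

Consider a modified expert for which $\chi(z)$ is replaced by $\min\{\chi(z),1/4\}$. Its logit is always at most $-\alpha W/8$. Flipping one sign changes this logit by at most $\alpha W/m$. The log-partition function $\log(e^s+|\mathcal A|-1)$ has second derivative at most $2e^s/|\mathcal A|$. Each answer thus contributes KL divergence at most

$$\frac{(\alpha W)^2e^{-\alpha W/8}}{|\mathcal A|m^2}\le\frac{35}{|\mathcal A|m^2}.$$

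Suppose $n\le|\mathcal A|m^2/4480$. For large $C$, we have $m>180$ and $n+1\le e^{m/64}$. By the chain rule, Lemma C.2 applies to the list of all queried vectors together with $\hat z$. The true and modified experts agree until the first revealing query. The list therefore contains a revealing vector with the same probability under both, and this probability is less than $1/2$. The learner does not succeed.

*The term $d^2/(\eta\varepsilon)$.* If $\eta\varepsilon>1/256$, this term is dominated by the first up to a constant. Otherwise let $\rho=16\sqrt{\eta\varepsilon}\le1$. Use $\lfloor|\mathcal A|/2\rfloor$ special actions and $\theta^E=(\sqrt2\rho B_\theta/W)(\sigma/\sqrt m,0)\in\Theta$. Then $t(z)=\rho\chi(z)$.

The probability $p(z)$ is the logistic function of $t(z)+t_0$, for a constant $|t_0|\le\log2$. The slope of the logistic function exceeds $1/8$ on this range. Hence $p(\sigma)-p(z)\ge3\rho/32=\frac32\sqrt{\eta\varepsilon}$ for non-revealing $z$. By (2) and Pinsker's inequality, an $\varepsilon$-transferable reward has $|\hat p-p|\le\sqrt{\eta\varepsilon/2}$ everywhere. So $\hat z$ is again revealing.

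Flipping one sign changes a logit by at most $2\rho/m$. Each answer thus contributes KL divergence at most $\rho^2/(2m^2)$. Lemma C.2, applied to the list $\{\hat z\}$, shows that success requires $n>m^2/(64\rho^2)$. ∎

### C.3 Proof of Theorem 4.2

**(a)** *Step 1 (the maze).* Fix a large integer $k$. The initial state is a fork, whose two actions *enter* or *exit*. Exiting leads to an exit cell and then to an absorbing sink. Entering leads to a chain of $2k$ further forks. At the $i$-th, the two actions lead to an upper and a lower cell. Both cells lead to the next fork, or to the sink after the last one.

There are $d=6k+3$ states, with one-hot features, and $H=4k+1$. Each fork is either open, or has a door that sends both actions to a chosen one of its two successors. The family consists of all $3^{2k+1}$ settings.

Let $\sigma$ be uniform among the vectors in $\{\pm1\}^{2k}$ with sum zero, and let $\eta=50k^2$. Set

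$$\eta\,r(\text{lower cell }i)=-20k+8\sigma_i,\qquad \eta\,r(\text{exit cell})=-20k^2+4k.$$

All other rewards are zero. Then $\|\theta^E\|_2\le1$.

*Step 2 (the expert).* Label a setting by the set $I$ of chain forks that are forced downward. At an open chain fork, the logit of going down is at most $-2k$. If the initial fork is open, the logit of entering is

$$20k(k-|I|)+8\sum_{i\in I}\sigma_i-4k-o.$$

Here $o\in[0,2k\log2]$ is the sum, over open chain forks $i$, of $\log2-\log(1+e^{-20k+8\sigma_i})$.

Call $I$ revealing if $|I|=k$ and $\sum_{i\in I}\sigma_i>k/4$. By Hoeffding's inequality for sampling without replacement, a fixed $I$ is revealing with probability at most $e^{-k/32}$.

We always have $|\sum_{i\in I}\sigma_i|\le k$. For non-revealing $I$, the logit of entering is therefore at least $2k$ if $|I|<k$, and at most $-2k$ otherwise. So, from any reset, a demonstration is within total variation $(2k+1)e^{-2k}$ of a law that does not depend on $\sigma$.

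*Step 3 (decoding).* For $|I|=k$, consider the setting in which the initial fork is open, $I$ is forced down, and all other forks are forced up. Let $\hat I$ maximize the probability of entering under the learned reward. The true logit is $4k$ for $I=\{i:\sigma_i=1\}$, and at most $-2k$ for non-revealing $I$.

Since $\eta\varepsilon<k/2$, Lemma C.1 with $b=2k$ shows that $\hat I$ is revealing whenever the reward is $\varepsilon$-transferable. By Lemma C.3, success requires

$$(n+1)e^{-k/32}+n(2k+1)e^{-2k}\ge\tfrac12.$$

Hence $n=e^{\Omega(d)}$.

**(b)** Let $m$ be large, $H=m+1$ and $\eta=8m$. Under $P_z$, the agent starts in a corridor of $m$ states. One action advances, and the other falls into an absorbing sink. The corridor ends in a state $s_z$, where one action has feature $(z/\sqrt m,1)/\sqrt2$. All other features are zero. Let $\theta^E=(\sigma/\sqrt m,-1/2)/\sqrt2$, so that this action has $\eta r=4m(\chi(z)-1/2)$. Label each query by $z$.

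If $z$ is not revealing, all values of $\eta r$ lie in $[-6m,0]$. Under any slip schedule, the uniform policy has maximal entropy and reaches $s_z$ with probability $2^{-m}$. By (2), its KL divergence from the expert is at most $6m2^{-m}$. By Pinsker's inequality, a demonstration is within total variation $\sqrt{3m2^{-m}}$ of the uniform policy's law, which does not depend on $\sigma$.

Without slips, each action sequence has probability proportional to the exponential of $\eta$ times its return. Consider the sequence that crosses the corridor and takes the action with nonzero feature. Its probability is at most $e^{-m}$ for non-revealing $z$. For $z=\sigma$, it is at least $1-2^{m+1}e^{-2m}\ge1-e^{-m}$.

Let $\hat z$ maximize the probability of this sequence under the learned reward. Since $\eta\varepsilon=m/4$, Lemma C.1 with $b=m$ shows that $\hat z$ is revealing whenever the reward is $\varepsilon$-transferable. By Lemma C.3, success requires

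$$(n+1)e^{-m/32}+n\sqrt{3m2^{-m}}\ge\tfrac12.$$

Hence $n=e^{\Omega(d)}$. ∎
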